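# Stronger Dual Updates Can Be Slower for the Shortest Path Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pallottino and Scutellà ranked six dual updating operations for the Shortest Path Tree problem by the prices they produce in one step. We ask whether this ranking predicts the number of iterations on typical instances. We study synchronous iterations, started from zero prices, on the complete graph with $n$ nodes and independent exponential lengths. If the graph is undirected, the ranking is misleading by a polynomial factor: *global_reprice* needs $\Theta(\sqrt n)$ iterations, whereas the two operations that dominate it need more than $n/\ln^8 n$ with high probability. If the graph is directed, the same two operations need only $\Theta(\log n)$ iterations. Finally, we introduce an operation for undirected graphs, based on a minimum spanning tree, which dominates all six and needs $\Theta(\log n)$ iterations in the undirected model. The $\Theta$ bounds hold in probability.

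**Keywords and phrases:** Shortest paths, dual algorithms, average-case analysis

## Introduction

The dual ascent algorithms of Pallottino and Scutellà (1996) solve the Shortest Path Tree problem (SPT) by raising node prices until new nodes can be linked to a partial tree. Their simplest global operation gives Dijkstra's algorithm (1959), which links one node per iteration when distances are distinct. The sharper operations spend more work per iteration in order to link many nodes at once. They are ordered by *dominance*: one operation dominates another if, from the same state, it produces prices at least as high. Section 4 of that report infers that a dominating operation never needs more updates, but the only bound proved for the global operations is $n$ iterations.

Here we ask what dominance actually buys on a typical instance. We take the complete graph with independent exponential lengths, attached either to the edges (*symmetric model*) or to the arcs (*directed model*). For synchronous iterations from zero prices, we obtain the following iteration counts.

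| Operation | Symmetric model | Directed model |
|---|---|---|
| *classic_reprice* (Dijkstra) | $n-1$ | $n-1$ |
| *global_reprice* | $\Theta(\sqrt n)$ | $O(\sqrt n)$ |
| *extended_reprice*, *double_reprice* | $>n/\ln^8 n$ | $\Theta(\log n)$ |
| *local_reprice*, *selected_reprice* | $>n/\ln^8 n$ | $\Theta(\log n)$ |
| *tree_reprice* (new) | $\Theta(\log n)$ | not defined |

The lower bounds hold *with high probability* (w.h.p.), i.e. with probability tending to 1. For each $\varepsilon>0$ and large $n$, the upper bounds hold with probability at least $1-\varepsilon$, with constants depending on $\varepsilon$.

The main result is the lower bound in the third row. Both operations in that row dominate *global_reprice*, yet in the symmetric model they need $n^{1/2-o(1)}$ times as many iterations. They combine a local price increase with a global one, and the two interfere. The local increase is slow, because a short edge is a short cycle. Nevertheless, it keeps bringing some price very close to its final value, and this is enough to block the global increase.

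Our subject is the behaviour of these operations, and we claim no new running time bound for SPT itself. Section 2 recalls the algorithms and related work. Section 3 describes the prices after any number of iterations, and Section 4 proves the main result. Section 5 treats *global_reprice* and the directed model, while Section 6 presents the new operation.

## 2. The dual ascent algorithms and related approaches

Let $G=(N,A)$ have $n$ nodes, $m$ arcs and positive lengths $l(i,j)$. Every node $j$ is reachable from the root $r$, at distance $d(j)$. A price vector $\pi$ is *feasible* on $(i,j)$ if $\pi(j)\le\pi(i)+l(i,j)$, and the arc is *tight* if equality holds.

The algorithms keep a price vector and a partial shortest path tree with node set $N_T$. Initially $\pi=0$ and $N_T=\{r\}$. An arc entering a node $j\notin N_T$ is a *border arc* if its tail is in $N_T$, and an *external arc* otherwise. Let $\beta_j$ and $\eta_j$ be the minima of $\pi(i)+l(i,j)$ over the border arcs and the external arcs entering $j$, respectively; an empty minimum is $+\infty$. Put
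$$\gamma_j=\min\{\beta_j,\eta_j\},\qquad \delta=\min\{\beta_j-\pi(j): j\notin N_T\},$$
and let $w$ be a node attaining the *gap* $\delta$. The six operations give each $j\notin N_T$ the following new price:

- *local_reprice*: $\gamma_j$;
- *selected_reprice*: $\beta_j$ if $j=w$, and $\gamma_j$ otherwise;
- *classic_reprice*: $\pi(j)+\delta$;
- *global_reprice*: $\beta_j$ if $\beta_j\le\eta_j$, and $\pi(j)+\delta$ otherwise;
- *extended_reprice*: $\max\{\pi(j)+\delta,\gamma_j\}$;
- *double_reprice*: $\min\{\beta_j,\eta_j+\delta\}$.

Each $j$ whose new price equals $\beta_j$ is then linked to the tree. Throughout, iterations are *synchronous*: $\beta$, $\eta$ and $\delta$ are computed from the state at the start of the iteration, as in a parallel implementation.

We use the following facts from (Pallottino&Scutellà, 1996). Prices never decrease, and $\pi=d$ on $N_T$. Prices are feasible on all arcs, except that *selected_reprice* may lose feasibility on arcs entering $N_T$. Every operation other than *local_reprice* links $w$. Finally, *double_reprice* dominates *extended_reprice*, which dominates the other four.

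**Property 2.1-** *The gap satisfies $\delta=\min\{d(j)-\pi(j): j\notin N_T\}$, and $w$ attains this minimum. In particular, $\pi\le d$.*

Proof:

Let $j\notin N_T$, and let $v$ follow the last tree node on a shortest path to $j$. Feasibility along the rest of the path gives $d(j)\ge\beta_v+\pi(j)-\pi(v)\ge\pi(j)+\delta$. Conversely, $d(w)\le\beta_w=\pi(w)+\delta$. Feasibility also gives $\delta\ge0$. ♦

Higher prices can therefore mean a smaller gap, and so dominance need not persist beyond one step. For example, take an undirected graph with nodes $r,x,u_1,v_1,\dots,u_q,v_q$ and edge lengths
$$l(r,x)=1,\qquad l(r,u_i)=l(r,v_i)=R=3^q,\qquad l(u_i,v_i)=z_i=3^{q-i}.$$
All operations link $x$ first, and *global_reprice* finishes in its second iteration. Under *extended_reprice* and *double_reprice*, iteration $i+1$ links only the pair $u_i,v_i$. Indeed, by induction, it leaves each pair $t>i$ at price $R-z_i+z_t$ and $R-iz_i+(i+1)z_t$, respectively, and both values are below $R$. These operations thus need $n/2$ iterations. The example relies on ties and on exponentially spaced lengths; Section 4 shows that a polynomial reversal needs neither.

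The closest earlier analysis is by Crauser, Mehlhorn, Meyer and Sanders (1998), who divide Dijkstra's algorithm into parallel phases. From zero prices, the test $\beta_j\le\eta_j$ of *global_reprice* is essentially their IN criterion. On random digraphs they obtain $O(\sqrt n)$ phases with a single criterion and $O(n^{1/3})$ by combining two. Our upper bound for *global_reprice* adapts their birthday-type argument.

Kainer and Träff (2019) strengthen these criteria and study them by simulation, while Garg (2018) adds lower bounds that propagate as in *local_reprice*. Label-correcting methods achieve polylogarithmic parallel time on random graphs (Meyer&Sanders, 2003). None of these works analyses a step that adds a common gap to unequal prices, which is the source of the reversal. We know of no earlier average-case bound for *selected_reprice*, *extended_reprice* or *double_reprice*.

Since scaling does not affect the algorithms, we let the random lengths have mean $n$. Write $L=\ln n$. In both models, almost surely, the distances are distinct and the shortest path tree is unique. Let $r=v_1,\dots,v_n$ be the nodes in order of distance. We use two standard facts, valid in both models.

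**(P1)** The increments $X_i=d(v_{i+1})-d(v_i)$ and the indices of the parents are mutually independent. $X_i$ is exponential with rate $i(n-i)/n$, and the parent of $v_{i+1}$ is uniform among $v_1,\dots,v_i$. This follows from memorylessness; see (Janson, 1999).

**(P2)** W.h.p. $\max_j d(j)=(2+o(1))L$ (Janson, 1999), and the tree has height $(e+o(1))L$ (Pittel, 1994). In particular, both lie between $L$ and $3L$.

A node can only be linked after its parent. By (P2), every operation therefore needs at least $L$ iterations w.h.p.

## 3. The prices after k iterations

Let $N_k$, $\pi_k$ and $\delta_k$ be the tree nodes, the prices and the gap after $k$ iterations, and put $\Delta_k=\delta_0+\dots+\delta_{k-1}$. Define
$$(\Gamma\pi)(j)=\min\{\pi(i)+l(i,j):(i,j)\in A\},\qquad g_k=\Gamma^k0 .$$
Thus $g_k(j)$ is the least length of a walk with exactly $k$ arcs that ends at $j$ and starts anywhere. It is non-decreasing in $k$ and does not depend on the root. The operator $\Gamma$ is monotone, commutes with pointwise minima and with the addition of constants, and satisfies $\Gamma d\ge d$.

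For *extended_reprice* and *double_reprice* we also consider an *eager* version, which ends each iteration by linking all nodes reachable from $r$ through tight arcs. These are exactly the nodes with $\pi(j)=d(j)$. The next lemma covers both versions.

**Lemma 3.1-** *(a) Under local_reprice, selected_reprice, extended_reprice and double_reprice, $\pi_k\ge\min\{d,g_k\}$.*

*(b) Under double_reprice, $\pi_k=\min\{d,\,g_k+\Delta_k\}$.*

*(c) Under extended_reprice and double_reprice, for $k\ge1$ and $0\le q\le k$,*
$$\min\{d,\;g_q+(1-q/k)\Delta_k\}\le\pi_k\le g_k+\Delta_k .$$

Proof:

The four operations satisfy
$$\pi_{k+1}\ge\min\{d,\Gamma\pi_k\},\tag{1}$$
and (a) follows by induction. For the last two, feasibility gives $\pi_k\le\Gamma\pi_k$, and hence
$$\min\{d,\pi_k+\delta_k\}\le\pi_{k+1}\le\min\{d,\Gamma\pi_k+\delta_k\}.\tag{2}$$
For *double_reprice* the second inequality is an equality, because $\beta_j\ge d(j)$ and $\eta_j\ge\gamma_j$. Induction now gives (b) and the upper bound in (c).

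For the lower bound, choose the $q$ iterations with the smallest gaps among the first $k$. Their gaps sum to at most $q\Delta_k/k$. Apply (1) at these iterations, and the first inequality of (2) at the others. ♦

**Lemma 3.2-** *A node that is out of the tree after $k$ iterations of eager double_reprice is also out of the tree after $k$ iterations of local_reprice or selected_reprice.*

Proof:

Let $\Delta_k$ refer to eager *double_reprice*. By Lemma 3.1(b) and Property 2.1, its out of tree nodes form the set $O_k=\{j: d(j)-g_k(j)>\Delta_k\}$, and
$$\Delta_{k+1}=\min\{d(j)-g_k(j):j\in O_k\}.$$
Let $\pi'_k$ and $\delta'_k$ refer to the other operation. We show by induction that $\pi'_k=g_k<d$ on $O_k$, which proves the lemma. The case $k=0$ is clear.

The hypothesis for $k$ and Property 2.1 give $\delta'_k\le\Delta_{k+1}$. Let $j\in O_{k+1}\subseteq O_k$. Then $d(j)-\pi'_k(j)\ge d(j)-g_{k+1}(j)>\delta'_k$. Hence $j\ne w$, and $j$ receives the price $\gamma_j$.

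Choose $i$ with $g_{k+1}(j)=g_k(i)+l(i,j)$. Since $d(i)-g_k(i)\ge d(j)-g_{k+1}(j)$, we have $i\in O_k$, and so $\gamma_j\le g_{k+1}(j)$. Lemma 3.1(a) gives the reverse inequality. ♦

## 4. An almost linear lower bound for symmetric lengths

In this section we work in the symmetric model, with $n$ large, and we put
$$\mu=\ln L,\qquad K=\lfloor n/L^8\rfloor .$$
We shall prove that $\Delta_K=O(\mu)$, whereas most distances are close to $L$.

The difficulty is that earlier iterations have already examined every edge. We therefore single out border arcs whose lengths cannot have influenced the run. Consider *extended_reprice* or *double_reprice*, eager or not. A border arc $(i,j)$ is *fresh* after $k$ iterations if
$$\pi_k(j)-\pi_k(i)\ \ge\ \max\{\pi_{s+1}(j)-\pi_s(i),\ \pi_{s+1}(i)-\pi_s(j)\}\quad\text{for all } s<k,\tag{3}$$
and $\pi_k(j)\ge\pi_k(i)$. Let $F_k$ be the set of fresh arcs. After termination, put $F_k=\emptyset$ and $\delta_k=0$.

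**Lemma 4.1-** *For every $k$, $\;\mathbf E[\,\delta_k|F_k|\,]\le n$.*

Proof:

Fix a non-empty set $S$ of arcs, no two of them opposite, and fix the lengths of all other edges. Let $U$ be the set of length vectors on $S$ for which $F_k=S$ and $\delta_k>0$. Suppose that $l\in U$, let $\pi_s$ be the prices of its run, and put $a(i,j)=\pi_k(j)-\pi_k(i)\ge0$ on $S$. Since $\delta_k>0$, we have $l>a$ in each coordinate.

We claim that every vector $l'>a$ produces the same $N_s$ and $\pi_s$ for all $s\le k$. Suppose that the two runs agree up to some $s<k$. By (3), both orientations $(u,v)$ of each edge of $S$ satisfy
$$\pi_s(u)+\min\{l(u,v),l'(u,v)\}>\pi_{s+1}(v).\tag{4}$$
If $(u,v)$ is a border arc at time $s$, then $\pi_{s+1}(v)\ge\pi_s(v)+\delta_s$, so its reduced length exceeds $\delta_s$ in both runs. The gap is therefore attained on another edge, and is the same in both.

Now let $v\notin N_s$. By (4), each of $\beta_v$ and $\eta_v$ either has the same value in both runs or exceeds $\pi_{s+1}(v)$ in both. A value exceeding $\pi_{s+1}(v)$ does not attain $\min\{\beta_v,\eta_v+\delta_s\}$ in *double_reprice*. Nor does it attain $\gamma_v\le\pi_{s+1}(v)$ in *extended_reprice*. So the new price of $v$ and the outcome of its link test agree. Finally, (4) shows that no edge of $S$ is tight for $\pi_{s+1}$, so eager linking agrees too. This proves the claim.

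Consequently $U$ contains the orthant $\{l'>a\}$, and every point of this orthant yields the same vector $a$. Any two such orthants meet, so $U$ is a single orthant. Conditionally on $U$, the differences $l(e)-a(e)$, $e\in S$, are independent exponentials with mean $n$, and $\delta_k$ is at most their minimum. Thus
$$\mathbf E[\,\delta_k|S|\,\mathbf 1\{F_k=S\}\,]\le n\,\mathbf P(F_k=S).$$
Summing over $S$ completes the proof. ♦

To find many fresh arcs, we show that $g_s(v)$ stays close to $\ln s$ for most nodes. The reason is that a cheap walk repeats an edge of length about $1/s$, and the nearest such edge is at distance about $\ln s$.

**Lemma 4.2-** *Uniformly for $1\le s\le2K$ and $0\le y\le3\mu$, each node $v$ satisfies*
$$\mathbf P\big(|g_s(v)-\ln s|>y\big)=O(\mu e^{-y}).$$

Proof:

Suppose that a walk with $s$ arcs ends at $v$ and has length at most $x$. Let $z$ be the length of its shortest edge. Follow the walk backwards from $v$ until an end of that edge is first met, erase the loops, and append the edge. This gives a simple path from $v$, with edge lengths $l_1,\dots,l_h,z$ for some $h\ge0$, such that
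$$l_t\ge z\ \text{ for all } t,\qquad sz+\sum_t(l_t-z)\le x .$$
There are at most $n^{h+1}$ simple paths from $v$ with $h+1$ edges, and the joint density of the lengths on each is at most $n^{-(h+1)}$. Hence, for $x\ge0$,
$$\mathbf P(g_s(v)\le x)\le\sum_{h\ge0}\int_0^{x/s}\frac{(x-sz)^h}{h!}\,dz\le\frac{e^x}{s}.$$
The lower tail is thus at most $e^{-y}$.

For the upper tail, let $p=\lceil8\mu s\rceil\le n/L^2$. Run Dijkstra's algorithm from $v$, revealing all edges at a node when it is reached. Let $\tau$ be the distance of the $p$-th node. Each of the first $p$ nodes reveals at least $n/2$ new edges. So, except with probability $e^{-p/(2s)}\le L^{-4}$, one of these edges has length at most $1/s$. Traverse it $s$ times, continue to $v$ along a shortest path, and keep the last $s$ arcs. This shows that $g_s(v)\le\tau+1$.

By (P1), $(1-L^{-2})\tau$ is stochastically dominated by a sum of independent exponentials with rates $1,\dots,p-1$. That sum is distributed as the maximum of $p-1$ independent unit exponentials. Therefore $\mathbf P(\tau>x)\le2pe^{-x}$ for $x\le2L$. Now take $x=\ln s+y-1$. ♦

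Call a node $v$ *regular* if $|g_s(v)-\ln(s+1)|\le2.1\mu$ for all $0\le s\le K$. Since $g_s$ is monotone, it suffices that $|g_s(v)-\ln s|\le2.1\mu-1$ for the $O(L)$ powers of two up to $2K$. Hence
$$\mathbf P(v\text{ is not regular})=O(\mu L^{-1.1}).\tag{5}$$

**Lemma 4.3-** *W.h.p. the following statements hold.*

*(a) For every $\rho\in[0,L]$, at least $e^\rho L^{-0.1}$ regular nodes $i$ have $d(i)\le\rho$.*

*(b) The set $J$ of regular nodes $j$ with $d(j)>g_K(j)+7.8\mu$ has at least $n/2$ elements.*

*(c) The edges of length at most $\sqrt\mu$ connect $r$ to more than $n/2$ nodes.*

Proof:

(a) Let $Y_\rho$ be the number of nodes within distance $\rho$ of $r$, and let $B_\rho$ be the number of these that are not regular.

By (P1), for $p\le n/2$, $d(v_p)$ has mean at most $\ln p+2$ and variance at most $\sum_i4/i^2$. By Kolmogorov's maximal inequality, w.h.p. $d(v_p)\le\ln p+0.05\mu-1$ for all such $p$. It follows that $Y_\rho\ge e^\rho L^{-0.05}$ for all $\rho\in[0,L]$.

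Since $X_i$ has rate at most $i$, $Y_\rho$ is dominated by the size of a Yule process at time $\rho$, which is geometric with mean $e^\rho$. For $t=\lceil2\mu e^\rho\rceil$ this gives
$$\mathbf E(Y_\rho-t)^+\le e^\rho(1-e^{-\rho})^t\le e^\rho L^{-2}.$$
Distances are symmetric, and regularity does not depend on the root. Exchanging the root with the counted node, and using (5), we get
$$\mathbf EB_\rho=\mathbf E[\,Y_\rho\mathbf 1\{r\text{ is not regular}\}\,]\le t\cdot O(\mu L^{-1.1})+e^\rho L^{-2}=O(\mu^2L^{-1.1})\,e^\rho .$$
By Markov's inequality, $B_\rho\le e^\rho L^{-0.06}$ for all integers $\rho\in[0,L]$, except with probability $O(\mu^2L^{-0.04})$. For real $\rho$, the required count is then at least $e^{\rho-1}(L^{-0.05}-L^{-0.06})\ge e^\rho L^{-0.1}$.

(b) A node outside $J$ is not regular, or has $g_K(j)>\ln K+0.1\mu$, or has $d(j)\le L-0.1\mu$. The expected number of nodes of each kind is $o(n)$, by (5), Lemma 4.2 and $\mathbf EY_\rho\le e^\rho$, respectively.

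(c) These edges form a random graph whose mean degree tends to infinity. W.h.p. its largest component has $(1-o(1))n$ nodes (Erdős&Rényi, 1960), and by symmetry it contains $r$ w.h.p. ♦

**Theorem 4.1-** *In the symmetric model, with synchronous iterations from zero prices, each of local_reprice, selected_reprice, extended_reprice and double_reprice w.h.p. leaves at least $n/2$ nodes out of the tree after $\lfloor n/\ln^8n\rfloor$ iterations. The same holds for the eager versions of the last two.*

Proof:

By Lemma 3.2 it suffices to treat *extended_reprice* and *double_reprice*, eager or not. Put
$$Z=\sum_{k<K}\frac{\delta_k|F_k|}{k+1}.$$
Lemma 4.1 gives $\mathbf EZ\le nL$, so w.h.p. $Z\le nL^{1.1}/2$. Assume this inequality and the conclusions of Lemma 4.3. The rest of the proof is deterministic, and all $o(\mu)$ terms are uniform.

Consider a time $k\le K$ reached by the algorithm with $\Delta_k\le7.8\mu$.

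*Step 1: no gap is large.* For $s\le k$ and $j\in J$, Lemma 3.1(c) gives $\pi_s(j)\le g_K(j)+7.8\mu<d(j)$. So $J$ is out of the tree, and the algorithm has not finished. By Lemma 4.3(c), some border arc $(u,v)$ at time $s$ has length at most $\sqrt\mu$. Feasibility on the opposite arc gives $\pi_s(u)-\pi_s(v)\le\sqrt\mu$. Hence
$$\delta_s\le2\sqrt\mu\qquad(s\le k).\tag{6}$$

*Step 2: regular nodes follow a common level.* Let $\sigma_s=\ln(s+1)+\Delta_s$. By (6), $\sigma_{s+1}-\sigma_s=o(\mu)$ for $s<k$. For $1\le s\le k$, apply Lemma 3.1(c) at time $s$ with $q=\lfloor s/D\rfloor$, where $D=\lceil8\mu\rceil$. Then $q\Delta_s/s\le1$ and $q+1\ge(s+1)/D$. So every regular node $v$ satisfies
$$\min\{d(v),\ \sigma_s-2.1\mu-o(\mu)\}\le\pi_s(v)\le\sigma_s+2.1\mu .\tag{7}$$
This also holds for $s=0$. Whenever $\pi_s(v)<d(v)$, and in particular for $v\in J$, the term $d(v)$ can be dropped.

*Step 3: many arcs are fresh.* Suppose in addition that $k<K$, $\Delta_k\ge7.6\mu$ and $\delta_k>0$. Let $I$ be the set of regular nodes with $d(i)\le\sigma_k-6.4\mu$. This radius lies in $[0,L]$, so Lemma 4.3(a) gives $|I|\ge(k+1)L^{1.1}$.

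Let $i\in I$ and $j\in J$. By (7), $\pi_k(i)=d(i)$. Since $\delta_k>0$, Property 2.1 shows that $i\in N_k$, so $(i,j)$ is a border arc. Again by (7),
$$\pi_k(j)-\pi_k(i)\ge4.3\mu-o(\mu),\qquad \pi_{s+1}(i)-\pi_s(j)\le4.2\mu+o(\mu)\quad(s<k).$$
If $\pi_s(i)<d(i)$, then likewise $\pi_{s+1}(j)-\pi_s(i)\le4.2\mu+o(\mu)$. If $\pi_s(i)=d(i)$, then $\pi_{s+1}(j)-\pi_s(i)\le\pi_k(j)-\pi_k(i)$, because prices never decrease. Thus (3) holds, and $I\times J\subseteq F_k$. We conclude that
$$\delta_k\le\frac{2}{nL^{1.1}}\cdot\frac{\delta_k|F_k|}{k+1},\tag{8}$$
which is also true when $\delta_k=0$.

*Step 4: the gaps have a small sum.* Suppose that $\Delta_t>7.8\mu$ for some $t\le K$, and take the least such $t$. Let $t_0\le t$ be the first index with $\Delta_{t_0}\ge7.6\mu$. By (6), $\Delta_{t_0}\le7.6\mu+2\sqrt\mu$. Inequality (8) applies for $t_0\le k<t$, so
$$\Delta_t\le7.6\mu+2\sqrt\mu+\frac{2Z}{nL^{1.1}}\le7.6\mu+2\sqrt\mu+1<7.8\mu,$$
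a contradiction. Step 1 therefore applies up to $k=K$, and $J$ is still out of the tree after $K$ iterations. ♦

An implementation that scans all external arcs thus spends $\Omega(m)$ time in each of $K$ iterations. So the worst-case bound $O(mn)$ of (Pallottino&Scutellà, 1996) is attained on typical symmetric instances, up to a polylogarithmic factor.

## 5. Cases with few iterations

We first show that the weaker *global_reprice* does much better on the same instances.

**Theorem 5.1-** *With synchronous iterations from zero prices, global_reprice needs $O(\sqrt n)$ iterations in expectation in both models, and $\Omega(\sqrt n)$ iterations w.h.p. in the symmetric model.*

Proof:

All nodes outside $N_k$ have price $\Delta_k$. By Property 2.1, $w$ is the one closest to $r$, and $\Delta_{k+1}=d(w)$.

*Upper bound.* Starting from $a=1$, form consecutive blocks $\{v_{a+1},\dots,v_{a+t}\}$ with $t=\lfloor\sqrt a\rfloor$, as long as $a\le n-2\sqrt n$. There are $O(\sqrt n)$ blocks, and at most $2\sqrt n$ nodes remain. Call a node $v_b$ of such a block *bad* if some arc $(v_c,v_b)$ with $c>a$ is shorter than $x_b=d(v_b)-d(v_a)$. A node that is not bad has its parent among $v_1,\dots,v_a$.

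After the first iteration whose $w$ lies in the block, $v_1,\dots,v_a$ are in the tree and the common price is at least $d(v_a)$. Each remaining node $j$ of the block that is not bad then has $\beta_j=d(j)\le\eta_j$, and is linked in the next iteration. So the number of iterations with $w$ in the block is at most two plus the number of its bad nodes.

The parent of $v_b$ has index above $a$ with probability at most $t/a$. Next, condition on the identities, distances and parents of $v_1,\dots,v_b$. The length of any arc entering $v_b$, other than its parent arc, is then a known non-negative number plus an exponential with mean $n$. It is below $x_b$ with probability at most $x_b/n$. By (P1),
$$\mathbf P(v_b\text{ is bad})\le\frac ta+(n-a)\sum_{i=a}^{b-1}\frac1{i(n-i)}\le\frac{3t}a .$$
Each block thus has at most three bad nodes in expectation.

*Lower bound.* Let $v_b$ be the parent of $v_c$, and put $z=d(v_c)-d(v_b)$. If iteration $k+1$ links $v_b$, then $v_c\notin N_k$, so symmetry gives $\eta_{v_b}\le\Delta_k+z$. Linking requires $d(v_b)\le\eta_{v_b}$ or $d(v_b)=\Delta_{k+1}$. Hence the interval $[d(v_b)-z,\,d(v_b)]$ contains $\Delta_k$ or $\Delta_{k+1}$.

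Let $t=\lceil\sqrt n\rceil$, and take $\Omega(\sqrt n)$ disjoint index ranges $[a,a+2t]$ within $[1,n/2]$. Call a range *successful* if both of the following hold:

- $d(v_{a+t})-d(v_a)\ge d(v_{a+2t})-d(v_{a+t})$;
- some $v_c$ with $a+t<c\le a+2t$ has a parent of index at least $a+t$.

The first event has probability at least $1/2$, because the rates in (P1) increase up to $n/2$. The second fails with probability at most $\prod_{s=1}^t(1-s/n)\le e^{-1/2}$. All these events are independent, so w.h.p. $\Omega(\sqrt n)$ ranges are successful. For each of them, $[d(v_a),d(v_{a+2t})]$ contains some $\Delta_k$, and these intervals are disjoint. ♦

In the directed model, a walk can no longer repeat a single short edge, and the lower bound of Section 4 disappears. The proof uses the standard count of light cycles; see (Mathieu&Wilson, 2013) for much finer results.

**Theorem 5.2-** *Fix $0<\theta\le e^{-3}$. In the directed model, with synchronous iterations from zero prices, local_reprice, selected_reprice, extended_reprice and double_reprice all finish within $(4+3/\theta)\ln n+1$ iterations, with probability at least $1-9\theta^2-o(1)$.*

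Proof:

Any $h$ distinct arcs have total length at most $\theta h$ with probability at most $(\theta h/n)^h/h!\le(e\theta/n)^h$. So some simple cycle has mean arc length at most $\theta$ with probability at most $\sum_{h\ge2}(e\theta)^h\le9\theta^2$. For simple paths with at least $L$ arcs, the corresponding bound is $n\sum_{h\ge L}(e\theta)^h=o(1)$.

Exclude these events and assume (P2). Every walk decomposes into a simple path and simple cycles, so $g_k\ge\theta(k-L)$. By Lemma 3.1(a), $\pi=d$ after at most $\lceil(1+3/\theta)L\rceil$ iterations. Each later iteration links every node whose parent is in the tree, so at most $3L$ more are needed. ♦

## 6. A new dual updating operation

The slow progress in Section 4 originates in the short edges. This suggests propagating prices across them completely within one iteration. Treating short edges separately is a familiar idea in label-based methods (Thorup, 1999; Meyer&Sanders, 2003). Solving exactly on a spanning tree also resembles Vaidya's preconditioners for linear systems.

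Let $G$ be a connected undirected graph that is not a tree. Compute a minimum spanning tree $M$ once, and let $\lambda$ be the least length of an edge outside $M$. For $u\notin N_T$, define $\eta'_u$ like $\eta_u$, but using only the external arcs outside $M$, and put $c_u=\min\{\beta_u,\eta'_u+\delta\}$. The new operation is
$$\textit{tree\_reprice}(j):\qquad \pi'(j):=\min_u\{c_u+l(M[u,j])\},$$
where $u$ ranges over the component of $j$ in the forest $M-N_T$, and $M[u,j]$ is the path from $u$ to $j$ in $M$. One upward and one downward pass through the forest compute all these minima. An iteration therefore still costs $O(m)$.

**Lemma 6.1-** *Tree_reprice maintains feasibility, links $w$, and dominates double_reprice.*

Proof:

We have $c_u\ge\pi(u)+\delta$ for each $u\notin N_T$. By feasibility along $M[u,j]$,
$$c_u+l(M[u,j])\ge\pi(j)+\delta,\tag{9}$$
so $\pi'(j)\ge\pi(j)+\delta$. Also $\pi'(j)\le c_j\le\beta_j$. Thus $w$ is linked, and the border arcs remain feasible.

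External arcs in $M$ are feasible by construction. Any other external arc satisfies $\pi'(j)\le\pi(i)+\delta+l(i,j)\le\pi'(i)+l(i,j)$. Arcs entering $N_T$ remain feasible because prices do not decrease.

For dominance, the term $u=j$ is at least $\min\{\beta_j,\eta_j+\delta\}$. If $u\ne j$, let $i$ precede $j$ on $M[u,j]$. By (9) applied to $i$, the term is at least $\pi(i)+\delta+l(i,j)\ge\eta_j+\delta$. ♦

**Theorem 6.1-** *Let $G$ be as above, with a shortest path tree of height $H$. With synchronous iterations from zero prices, tree_reprice finishes within $\lceil\max_jd(j)/\lambda\rceil+H$ iterations. In the symmetric model, for fixed $0<\theta\le1/2$, this is at most $(3+3/\theta)\ln n+1$ with probability at least $1-\theta^3-o(1)$.*

Proof:

We show by induction that $\pi_k\ge\min\{d,k\lambda\}$. If this holds for $k$, then $c_u\ge\min\{d(u),(k+1)\lambda\}$, because $\beta_u\ge d(u)$ and the arcs defining $\eta'_u$ have length at least $\lambda$. Adding $l(M[u,j])$ gives the bound for $k+1$. Hence $\pi=d$ after at most $\lceil\max_jd(j)/\lambda\rceil$ iterations, and $H$ further iterations link all nodes.

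An edge outside $M$ is a longest edge of some cycle. In the symmetric model, therefore,
$$\mathbf P(\lambda\le\theta)\le\sum_{h\ge3}\frac{n^h}{2h}\Big(\frac\theta n\Big)^h\le\theta^3,$$
and (P2) completes the proof. ♦

By the last remark of Section 2, the order $\log n$ is optimal under the original link rule. In the symmetric model, the dominance chain *classic_reprice*, *global_reprice*, *extended_reprice*, *double_reprice*, *tree_reprice* thus has iteration counts
$$n-1,\qquad\Theta(\sqrt n),\qquad n^{1-o(1)},\qquad n^{1-o(1)},\qquad\Theta(\log n).$$
We have not optimised the power of the logarithm in Theorem 4.1. Its best value remains open, as does the behaviour of the operations when they start from the prices of a previous root.
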